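# Scaled Relative Graph Design for Rational SISO Plants: The Critical Wedge and the Exact Cost of an Unknown Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized circle criterion certifies feedback loops with an unstable plant and a nonlinearity whose Scaled Relative Graph (SRG) need not be a disk. A nonlinearity of unknown scale sweeps out a wedge, and we ask how wide a wedge a controller can make the criterion accept. For strictly proper rational SISO plants in continuous time, we find the critical angle for arbitrarily long wedges, over all incrementally stabilizing causal controllers. It follows from an identity: as the range of an unknown sensor gain grows, the best worst-case incremental sensitivity tends to the infimum of $\||S|+|T|\|_\infty$ over time-invariant designs for a known gain. This limit is less than twice the known-gain optimum. Linear periodic controllers approach it even when the sign of the gain is unknown. The identity extends to stable, minimum-phase, biproper rational weights that are smallest at infinite frequency. Control effort is not constrained.

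## I. Introduction

The Nyquist diagram serves both to test a design and to show which designs are impossible. For example, if a plant has a pole and a zero in the open right half-plane, the gain margin attainable with Linear Time Invariant (LTI) controllers is finite [1], [2].

The Scaled Relative Graph (SRG) [3], [4] extends graphical testing to nonlinear systems. Krebbekx, Tóth and Das [5], [6] added encirclement information to it and obtained a circle criterion for unstable plants and regions other than disks. Later work connects this criterion to the hard SRG [7], treats unbounded nonlinear components [8], and studies when separation is necessary [9]. These results test a given loop. SRG loop shaping was proposed in [10], motivated in part by the prospect of overcoming LTI limitations.

The two features of [5], unstable plants and general regions, together raise a design question. Suppose that a sensor nonlinearity is known only up to scale, so that its possible SRGs fill a long wedge. *How wide can the wedge be if some controller is to pass the criterion?*

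For a disk, design reduces to an $H_\infty$ problem, where nonlinear and time-varying controllers bring no improvement [11], [12]. A wedge of zero width is an interval of gains, and there periodic controllers can give arbitrarily large margins [13]–[15]. A wedge of positive width needs more, namely a sensitivity bound that does not deteriorate as the interval grows. The trade-off between sensitivity and gain margin was studied for LTI controllers in [16]. To our knowledge, its limit for general controllers has not been determined.

We compute this limit exactly. It is the optimal value of the classical robust performance problem [17], with cost $|wS|+|T|$ for a weight $w$. Without a weight, it has a closed form, which gives the critical angle.

Section II fixes the setting and Section III studies the LTI quantities involved. Section IV proves the main result and applies it to wedges. An example and conclusions follow in Sections V and VI.

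## II. Preliminaries

### A. Notation and Conventions

Let $\mathbb C_+$ be the open right half-plane and $\overline{\mathbb C}_+$ its closure, including $\infty$. The bounded holomorphic functions on $\mathbb C_+$ form $H_\infty$. A function is *real* if it commutes with conjugation, and $RH_\infty$ denotes the real rational elements of $H_\infty$. A *unit* is an invertible element of $RH_\infty$. The closed disk with diameter $[a,b]$ is $D_{[a,b]}$.

Throughout, the plant $G\ne0$ is SISO, real rational and strictly proper. Poles and zeros on the imaginary axis are allowed. We fix a coprime factorization over $RH_\infty$,
$$G=N/M,\qquad X_1N+X_2M=1,\qquad M(\infty)=1 .$$
A *weight* is a unit $w$ with $|w(j\omega)|\ge w(\infty)=1$ for all $\omega$. Examples are $w=1$ and $w=(s+b)/(s+a)$ with $b>a>0$.

### B. Signals, Systems and Stability

Signals live in $L_2=L_2[0,\infty)$ or its extension $L_{2e}$, and $P_t$ denotes truncation at time $t$. The incremental $L_2$-gain, i.e. the Lipschitz constant on $L_2$, is denoted by $\Gamma$.

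A *controller* is any causal map $K:L_{2e}\to L_{2e}$ with $K(0)=0$. It may be nonlinear and time-varying. For a real gain $k$, consider
$$y=G(u+d),\qquad u=Ke,\qquad e=r-ky. \tag{1}$$
We say that $K$ *stabilizes at $k$* if (1) has a unique solution for all $r,d\in L_{2e}$, and $(r,d)\mapsto(e,u,y)$ is causal and maps $L_2$ signals to $L_2$ signals with finite incremental gain. The sensitivity $S_k$ is then the map $r\mapsto e$ for $d=0$.

### C. Scaled Relative Graphs

Let $L=GK$. Let $(\Delta e,\Delta y)$ range over the differences of two pairs $(e,y)\in L_2\times L_2$ with $y=Le$. We call these the *increments* of $L$. The finite points of $-\mathrm{SRG}(L)^{-1}$ are
$$z=-\frac{\|\Delta e\|}{\|\Delta y\|}\,e^{\pm j\angle(\Delta e,\Delta y)},\qquad \Delta y\neq0 .$$
By the law of cosines,
$$|z-k|=\|\Delta e+k\Delta y\|/\|\Delta y\|\qquad(k\in\mathbb R). \tag{2}$$

For $0<\theta<\pi/2$ and $R\ge1$, define the wedge
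$$\mathcal W(\theta,R)=\{z\in\mathbb C\mid 1/R\le\operatorname{Re}z\le R,\ |\arg z|\le\theta\}.$$

**Definition 1.** A controller *passes the criterion* for $\mathcal W=\mathcal W(\theta,R)$ if it stabilizes at $k=1$ and
$$\delta:=\operatorname{dist}(\mathrm{SRG}(L)^{-1},-\mathcal W)>0 .$$
Passing for $-\mathcal W$ is defined in the same way, with $k=-1$.

For rational $K$ without unstable cancellations, this is the extended SRG condition of [5] for the loop $GK$. Indeed, the winding number is constant on a connected set that avoids the Nyquist curve, so one point suffices to check it. The definition keeps its meaning for general $K$.

**Proposition 1** (after [5], [6])**.** *Let $K$ pass the criterion for $\mathcal W$, and let $\phi:L_2\to L_2$ be causal with $\phi(0)=0$ and $\mathrm{SRG}(\phi)\subset\mathcal W$. Then the loop $y=Le$, $e=r-\phi(y)$ is well-posed and $\Gamma(r\mapsto y)\le1/\delta$. The same holds for $-\mathcal W$.*

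*Proof.* We use the homotopy theorem [6, Thm. 2]. Let $H_1,H_2$ be causal with finite incremental gain, and let $\mathrm{SRG}(H_2)\subset\mathcal S$, where $\mathcal S$ contains the chord $[z,\bar z]$ of each of its points. The theorem states that if $\operatorname{dist}(\mathrm{SRG}(H_1)^{-1},-\tau\mathcal S)\ge\delta$ for all $\tau\in[0,1]$, then their feedback loop is well-posed with incremental gain at most $1/\delta$.

Take $H_1=I-S_1$, $H_2=\phi-I$ and $\mathcal S=\mathcal W-1$. Then $\mathrm{SRG}(H_1)^{-1}=\mathrm{SRG}(L)^{-1}+1$, and $\mathcal S$ is convex, symmetric about $\mathbb R$ and contains $0$. For $-\mathcal W$, apply this to $-G$ and $y\mapsto\phi(-y)$. ∎

## III. Limitations of LTI Design

### A. Two Optimal Costs

By the Youla parametrization [17], the closed loops $T=GK/(1+GK)$ of the proper rational controllers that stabilize at $k=1$ form an affine set
$$\mathcal T=T_0+NM\cdot RH_\infty .$$
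For $T\in\mathcal T$ and $S=1-T$, both $T/N$ and $S/M$ lie in $RH_\infty$. Define
$$\nu=\inf_{T\in\mathcal T}\|S\|_\infty,\qquad \mu_w=\inf_{T\in\mathcal T}\big\||wS|+|T|\big\|_\infty,\qquad \mu=\mu_1 .$$
All three are at least $1$, because $T(\infty)=0$.

If $\nu>1$, an LTI controller can stabilize at all $k\in[1/R,R]$ only if $R\le(\nu+1)/(\nu-1)$ [2], [17]. Hence LTI controllers fail for long wedges, however narrow. The number $\mu$ will nevertheless determine what general controllers can do. We evaluate it by the conformal mapping method of [1], [2].

Let $\mathcal K$ be the complete elliptic integral of the first kind, as a function of the modulus, and put
$$\Lambda(\rho)=\frac\pi2\,\frac{\mathcal K(\sqrt{1-\rho^2})}{\mathcal K(\rho)},\qquad \Lambda(1)=0 .$$
This function decreases continuously from $\infty$ to $0$ on $(0,1]$. The unit disk slit along $[0,\rho]$ is conformally equivalent to the annulus $1<|x|<e^{\Lambda(\rho)}$ [18, Ch. II].

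**Proposition 2.** *We have $\mu=\cosh\Lambda(1/\nu)$ and $2\nu-1\le\mu<2\nu$.*

*Proof.* For $\gamma>1$, let $\mathcal E_\gamma=\{z\mid|z|+|1-z|<\gamma\}$. By symmetry, this ellipse has a real Riemann map $\psi$ onto the unit disk with $\psi(1)=0$ and $\rho:=\psi(0)>0$. It sends $[0,1]$ onto $[0,\rho]$. The map $x\mapsto\frac12+\frac14(x+1/x)$ sends the annulus $1<|x|<e^a$, where $\cosh a=\gamma$, conformally onto $\mathcal E_\gamma\setminus[0,1]$. Hence $\gamma=\cosh\Lambda(\rho)$.

The map $\chi=1-\psi/\rho$ sends $\mathcal E_\gamma$ onto the disk $|1-z|<1/\rho$ and fixes $0$ and $1$. Thus $\chi(z)=z+z(1-z)\chi_1(z)$, with $\chi_1$ real and holomorphic.

If $\mu<\gamma$, some $T\in\mathcal T$ maps $\overline{\mathbb C}_+$ into $\mathcal E_\gamma$, by the maximum principle. Now $T(1-T)\in NM\cdot RH_\infty$, and $\chi_1\circ T$ is a uniform limit of functions in $RH_\infty$. So $\chi\circ T$ is a uniform limit of elements of $\mathcal T$, and $\nu<1/\rho$. The same argument with $\chi^{-1}$ proves the converse. Since $\gamma>1$ is arbitrary, the formula follows.

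The lower estimate follows from $|S|+|T|\ge2|S|-1$. The upper one is trivial if $\mu\le\sqrt2$. Otherwise, $\mathcal E_\mu$ contains the disk with center $\frac12$ and radius $\beta/2$, where $\beta=\sqrt{\mu^2-1}>1$. The Schwarz–Pick lemma gives $1/\nu\le2\beta/(1+\beta^2)<2/\mu$. ∎

### B. Nonrational Closed Loops

Let $\mathcal I$ be the set of real $h\in H_\infty$ such that $h/N$ and $(1-h)/M$ are holomorphic in $\mathbb C_+$. This set is closed under bounded, locally uniform limits.

**Lemma 1.** *Let $h\in\mathcal I$ satisfy $|w(1-h)|+|h|\le\gamma$ almost everywhere on $j\mathbb R$. Suppose that $|w|\le\gamma$ at every zero of $G$ on $j\mathbb R$. Then $\mu_w\le\gamma$.*

*Proof.* Call $|w(1-h)|+|h|$ the cost of $h$. It is pointwise convex in $h$ and at least $1$, so $\gamma\ge1$. Pass to the unit disk by a real Cayley transform. Write $NM=BZ$, where $B$ is a real finite Blaschke product and $Z$ has no zeros in the open disk. Then $h=T_0+BQ$ with $Q$ real, bounded and holomorphic.

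Fix $\varepsilon>0$. The cost bound holds inside the disk by the maximum principle, and $T_0,B,w$ are uniformly continuous. After replacing $Q(\zeta)$ by $Q(a\zeta)$, with $a<1$ close to $1$, we may assume that $Q$ is continuous on the closed disk and that $T_0+BQ$ has cost at most $\gamma+\varepsilon$.

At each boundary zero $\zeta_i$ of $Z$, the value of $T_0$ is $0$ or $1$, and its cost is at most $\gamma$ by hypothesis. Choose a real $c$ with $|cZ|\le1$ and $cZ(0)>0$, and put $g_n=(cZ)^{1/n}$. The argument of the rational function $cZ$ is bounded, so $g_n-|g_n|\to0$ uniformly. Also, $g_n\to1$ uniformly away from the $\zeta_i$. Using convexity near the $\zeta_i$, we find that $T_0+BQg_n$ has cost at most $\gamma+2\varepsilon$ for large $n$.

Finally, multiply $Qg_n$ by
$$\prod_i\Big(\frac{\zeta_i-\zeta}{(1+\eta)\zeta_i-\zeta}\Big)^{m_i},$$
where $m_i$ is the multiplicity of $\zeta_i$. Since $g_n(\zeta_i)=0$, the change tends uniformly to zero as $\eta\downarrow0$. The result is $Z$ times a real holomorphic function that is continuous on the closed disk. Approximating that function by a real polynomial gives an element of $\mathcal T$ with cost at most $\gamma+3\varepsilon$. ∎

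## IV. Design with General Controllers

### A. Main Result

**Theorem 1.** *Let $G\neq0$ be a strictly proper real rational SISO plant, and let $w$ be a weight as in Section II-A.*

*a. For every $\gamma>\mu_w$ and $R\ge1$, there is a finite-dimensional linear periodic controller that stabilizes at every real $k$ with $1/R\le|k|\le R$, and achieves $\Gamma(S_kw)\le\gamma$ for all these $k$.*

*b. For every $\gamma<\mu_w$, there is an $R$ such that no controller, even a nonlinear time-varying one, stabilizes and achieves $\Gamma(S_kw)\le\gamma$ at all $k\in[1/R,R]$.*

Both parts rest on one observation. Changing the gain from $1$ to $k$ turns a linear closed loop $T$ into $kT(I+(k-1)T)^{-1}$, which equals $T$ whenever $T^2=T$. A scalar transfer function cannot be idempotent and take both values $0$ and $1$, but it can be a corner of an idempotent matrix. Part a realizes such a matrix by modulation. Part b shows that a bound over arbitrarily long ranges forces an idempotent to appear.

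### B. Construction of the Controller

Let $m$ be the relative degree of $G$ and let $g=\lim_{s\to\infty}s^mG(s)$. Define
$$A=(s+1)^mG/g=N_A/M,\qquad N_A=(s+1)^mN/g\in RH_\infty ,$$
so that $A(\infty)=1$. We first need a scalar filter that tolerates imaginary gains.

**Lemma 2.** *Let $\varepsilon,s_0>0$ and $R\ge1$. There is a $q\in RH_\infty$ of relative degree greater than $m$ with the following property. For every $\lambda\in j\mathbb R$ with $1/R\le|\lambda|\le R$, the function $M+\lambda q$ has no zero in $\overline{\mathbb C}_+$, and $\tau=\lambda q/(M+\lambda q)$ satisfies*
$$|\tau-\tfrac12|<\tfrac12+\varepsilon\ \text{ on }\overline{\mathbb C}_+,\qquad|\tau-1|<\varepsilon\ \text{ on }\overline{\mathbb C}_+\cap\{|s|\le s_0\}.$$

*Proof.* Take a small $\alpha>0$, and enlarge $s_0$ so that $M\neq0$ and $|\arg M|<\alpha$ for $|s|\ge s_0$. Start with $q=n(1+s)^{-\alpha}$. For $|s|\ge s_0$, the number $x=\lambda q/M$ satisfies $|\operatorname{Re}x|\le|x|\sin3\alpha$. Thus $x\ne-1$ and
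$$|2\tau-1|^2=\frac{|x-1|^2}{|x+1|^2}\le\frac{1+\sin3\alpha}{1-\sin3\alpha},$$
for every $n>0$. On $|s|\le s_0$, we have $\tau\to1$ uniformly as $n\to\infty$. So the inequalities hold for small $\alpha$ and large $n$.

They are strict conditions on a compact set of pairs $(s,\lambda)$, so they survive small uniform changes of $q$. Since $q$ is continuous on $\overline{\mathbb C}_+$ and $q(\infty)=0$, it is a uniform limit of functions $q_1/(1+\eta s)^{m+1}$ with $q_1\in RH_\infty$ and $\eta>0$. ∎

*Proof of Theorem 1.a.*

**Step 1: an idempotent matrix.** Choose $T\in\mathcal T$ and $\eta>0$ so that $a=|wS|+\eta$ and $b=|T|+\eta$ satisfy $\sup_\omega(a+b)<\gamma$. For a unit $V$, define
$$F=\begin{pmatrix}1\\V\end{pmatrix}\begin{pmatrix}S&T/V\end{pmatrix},\qquad E=I-F=\begin{pmatrix}T\\-SV\end{pmatrix}\begin{pmatrix}1&-1/V\end{pmatrix}.$$
Both are idempotent, since $S+T=1$. With $D_w=\operatorname{diag}(w,1)$, at each frequency
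$$\|FD_w\|^2\le(1+|V|^2)(a^2+b^2/|V|^2).$$
The right side equals $(a+b)^2$ when $|V|^2=b/a$. This is the usual scaling for robust performance [19]. The function $b/a$ is even, positive and continuous on the extended axis. Rational approximation and spectral factorization therefore give a unit $V$ with
$$\gamma_1:=\|FD_w\|_\infty<\gamma .$$

At a fixed frequency, $E=\left(\begin{smallmatrix}1&\beta\\0&0\end{smallmatrix}\right)$ in some orthonormal basis, and $\|F\|^2=1+|\beta|^2$. If $\tau\in D_{[0,1]}$, then $|1-\tau|^2+|\tau|^2\le1$, and Cauchy–Schwarz gives
$$\|(I-\tau E)x\|^2=|(1-\tau)x_1-\tau\beta x_2|^2+|x_2|^2\le\|F\|^2\|x\|^2\le\gamma_1^2\|x\|^2. \tag{3}$$

Choose $s_0$ so that $|w(j\omega)|\le1+\varepsilon$ for $|\omega|\ge s_0$, and take $q,\tau$ from Lemma 2. For $|\omega|\le s_0$, the norm of $(I-\tau E)D_w$ is at most $\gamma_1+\varepsilon\|ED_w\|_\infty$. For $|\omega|\ge s_0$, it is at most $(1+\varepsilon)(\gamma_1+\varepsilon\|E\|_\infty)$, by (3). For small $\varepsilon$ and all $\lambda$ in Lemma 2, we obtain
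$$\|(I-\tau E)D_w\|_\infty<\gamma. \tag{4}$$

**Step 2: an LTI loop with four channels.** Let
$$G_2=\operatorname{diag}(A,1),\qquad K_2=q\begin{pmatrix}T/N_A\\-SV/M\end{pmatrix}\begin{pmatrix}1&-1/V\end{pmatrix}.$$
Then $K_2$ is stable and $G_2K_2=(q/M)E$, so $(I+\lambda G_2K_2)^{-1}=I-\tau E$. Moreover,
$$(I-\tau E)G_2=(1-\tau)G_2+\tau FG_2$$
is stable, because $(1-\tau)A=N_A/(M+\lambda q)$ and $SA$ are stable. With a stable controller, this is equivalent to internal stability [19, Ch. 5].

Now put
$$\mathbf G=\operatorname{diag}(A,1,1,1),\qquad \mathbf K=\operatorname{diag}(1,1,A,1)\begin{pmatrix}0&-K_2\\K_2&0\end{pmatrix},$$
built from minimal realizations of $A$ and $K_2$. A constant unitary transformation diagonalizing $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ splits the loop $k\mathbf G\mathbf K$ into the two loops above with $\lambda=\pm jk$. For either sign of $k$ and $1/R\le|k|\le R$, its closed-loop state matrix is therefore Hurwitz. By (4) and $|w|\ge1$,
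$$\|(I+k\mathbf G\mathbf K)^{-1}\operatorname{diag}(w,1,1,1)\|_\infty<\gamma. \tag{5}$$

**Step 3: modulation.** Let
$$v(\vartheta)=(1,\ \sqrt2\cos\vartheta,\ \sqrt2\sin\vartheta,\ \sqrt2\cos2\vartheta)^\top .$$
Its mean is $\bar v=(1,0,0,0)^\top$, the mean of $vv^\top$ is $I$, and $v^\top\bar v=1$. Let $(A_K,B_K,C_K)$ be the above realization of $\mathbf K$. The scalar controller is
$$\dot x_K=A_Kx_K+B_Kv(\Omega t)e,\qquad \tilde u=v(\Omega t)^\top C_Kx_K,\qquad u=g^{-1}\Big(\frac{d}{dt}+1\Big)^m\tilde u. \tag{6}$$
The relative degree of $q$ gives $C_KA_K^iB_K=0$ for $i<m$. Hence $u$ is a periodic row vector times $x_K$, and no differentiation of $e$ is needed. With zero initial state, $Gu=A\tilde u$.

Let $(A_0,B_0,C_0,1)$ and $(A_w,B_w,C_w,1)$ be minimal realizations of $A$ and $w$. Set $d=0$, $r=w\tilde r$, $x=(x_w,x_0,x_K)$ and
$$\mathbf Cx=\bar v(C_wx_w-kC_0x_0)-kC_Kx_K .$$
Then (1) becomes $e=v^\top\mathbf Cx+\tilde r$, with
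$$\begin{aligned}\dot x_w&=A_wx_w+B_w\bar v^\top v\tilde r,\\ \dot x_0&=A_0x_0+B_0v^\top C_Kx_K,\\ \dot x_K&=A_Kx_K+B_Kvv^\top\mathbf Cx+B_Kv\tilde r.\end{aligned}$$
Write this as $\dot x=\mathbf A(\Omega t)x+\mathbf Bv\tilde r$. If $\bar{\mathbf A}$ is the mean of $\mathbf A$, then $(\bar{\mathbf A},\mathbf B,\mathbf C,I)$ is the realization of the system in (5), and $\bar{\mathbf A}$ is Hurwitz.

**Step 4: averaging.** Since $\gamma>1$, we can define
$$\mathcal R(X,\vartheta)=\mathbf A^\top X+X\mathbf A+\mathbf C^\top vv^\top\mathbf C+\frac{(X\mathbf B+\mathbf C^\top)vv^\top(X\mathbf B+\mathbf C^\top)^\top}{\gamma^2-1}.$$
Its mean $\bar{\mathcal R}(X)$ is the bounded real Riccati expression of $(\bar{\mathbf A},\mathbf B,\mathbf C,I)$. By (5) and the strict bounded real lemma, some $X\succ0$ satisfies $\bar{\mathcal R}(X)\prec0$.

Let $\tilde X$ be a symmetric periodic primitive of $\bar{\mathcal R}(X)-\mathcal R(X,\cdot)$, and put $X_\Omega(t)=X+\tilde X(\Omega t)/\Omega$. Completing the square in $\tilde r$ gives
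$$\frac d{dt}(x^\top X_\Omega x)+e^2-\gamma^2\tilde r^2\le x^\top\big(\dot X_\Omega+\mathcal R(X_\Omega,\Omega t)\big)x=x^\top\big(\bar{\mathcal R}(X)+O(1/\Omega)\big)x .$$
For all large $\Omega$, this proves exponential stability and $\Gamma(S_kw)\le\gamma$. The same $X$ works, with uniform estimates, for all nearby $k$. By compactness, one $\Omega$ serves the whole range.

Finally, $d$ acts by adding $g(s+1)^{-m}d$ to the input of $A$. Exponential stability then bounds $x$, and hence $e,u,y$, in terms of $r$ and $d$. So (6) stabilizes at each $k$ in the range. ∎

### C. The Lower Bound

The next lemma is a weighted form of the fact that the numerical range of an idempotent lies in an ellipse with foci $0$ and $1$.

**Lemma 3.** *Let $F$ be a bounded idempotent on a complex Hilbert space, $\xi$ a unit vector, and $\Pi$ the orthogonal projection onto $\xi$. Let $c\ge1$, $D=c\Pi+(I-\Pi)$ and $\alpha=\langle F\xi,\xi\rangle$. Then*
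$$c|\alpha|+|1-\alpha|\le\max\{1,\|FD\|\}.$$

*Proof.* Write $F\xi=\alpha\xi+a$ with $a\perp\xi$. If $a=0$, then $\alpha\in\{0,1\}$ and the claim is immediate. Otherwise, $FD\xi=cF\xi$ and $FDa=(1-\alpha)F\xi$. Restricting $FD$ to the span of $\xi$ and $a$ gives
$$\|FD\|^2\ge(|\alpha|^2+\|a\|^2)\Big(c^2+\frac{|1-\alpha|^2}{\|a\|^2}\Big)\ge(c|\alpha|+|1-\alpha|)^2 .\qquad∎$$

**Proposition 3.** *Suppose that for every integer $n\ge1$ there is a controller that stabilizes at $k=1$ and whose loop increments satisfy*
$$\|\Delta e\|\le\gamma\|w^{-1}(\Delta e+k\Delta y)\|\qquad\text{for all }k\in[1/n,1]. \tag{7}$$
*Then $\gamma\ge\mu_w$.*

Steps 1 and 2 below use linearization and averaging over shifts, in the spirit of [11], [12]. On their own, they give only the known-gain bound. Step 3 adapts the ergodic argument for pseudo-resolvents [20, Ch. VIII].

*Proof.*

**Step 1: linearization.** Fix $n$. In the loop with $k=1$ and $d=0$, the map $r\mapsto X_1y+X_2u$ is causal and Lipschitz, and $y=N(X_1y+X_2u)$. Every Lipschitz map between separable real Hilbert spaces has a point of Gâteaux differentiability [21, Thm. 6.42]. Let $r_0$ be such a point, and let $U$ be the derivative there. It is bounded, linear and causal. Put $T=NU$ and $S=I-T$, so that $S$ is the derivative of $S_1$ at $r_0$.

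The inputs $(r_0,\varepsilon d)$ and $(r_0-\varepsilon Gd,0)$ produce the same $e$. Hence, for some constant $C$,
$$\|S_1(r_0-\varepsilon Gd)-S_1r_0\|\le C\varepsilon\|d\| .$$
Truncate, use causality, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This gives $\|P_tSP_tGd\|\le C\|d\|$ for all $t$. Thus $SG$ is bounded, where $S$ is extended causally to $L_{2e}$. Consequently,
$$S=\tilde UM,\qquad\text{where }\tilde U=SGX_1+SX_2\text{ is bounded and causal}.$$

Let $\Theta_k=S+kT$. Differentiating (7) gives
$$\|Sx\|\le\gamma\|w^{-1}\Theta_kx\|\le\gamma\|\Theta_kx\| .$$
Since $x=Sx+(\Theta_kx-Sx)/k$, the operators $\Theta_k$ are uniformly bounded below on $[1/n,1]$. Starting from $\Theta_1=I$, finitely many Neumann series steps show that each has a bounded causal inverse.

Define $S_{k,n}=S\Theta_k^{-1}$, so that $I-S_{k,n}=kT\Theta_k^{-1}$. All these operators commute. Therefore, for $k,l\in[1/n,1]$,
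$$\|S_{k,n}\|\le\|S_{k,n}w\|\le\gamma,\qquad S_{l,n}(I-S_{k,n})=\frac kl\,(I-S_{l,n})S_{k,n}. \tag{8}$$

**Step 2: averaging over shifts.** Complexify $L_2$, let $\sigma_t$ be the delay by $t$, and fix a free ultrafilter $\mathcal U$ on the positive integers. For a bounded operator $X$, define $\Phi(X)$ by
$$\langle\Phi(X)f,f'\rangle=\lim_{i\to\mathcal U}\frac1i\int_0^i\langle X\sigma_tf,\sigma_tf'\rangle\,dt .$$
The map $\Phi$ is positive, unital and contractive, and $\sigma_t^*\Phi(X)\sigma_t=\Phi(X)$. If $X$ is causal, so is $\Phi(X)$. It then commutes with the delays, and hence has a transfer function in $H_\infty$. For causal $X$ and $H\in H_\infty$, we also have $\Phi(HX)=H\Phi(X)$ and $\Phi(XH)=\Phi(X)H$.

It follows that $h_{k,n}:=1-\Phi(S_{k,n})$ is real and satisfies
$$h_{k,n}=N\,\Phi(kU\Theta_k^{-1}),\qquad1-h_{k,n}=\Phi(\Theta_k^{-1}\tilde U)\,M,\qquad\|(1-h_{k,n})w\|_\infty\le\gamma .$$
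So $h_{k,n}\in\mathcal I$. Furthermore, $h_{k,n}$ tends to zero at infinity and at each imaginary zero of $G$. Thus $\gamma\ge1$, and $|w|\le\gamma$ at those zeros. By Montel's theorem,
$$h:=\lim_{i\to\mathcal U}\lim_{n\to\mathcal U}h_{1/i,n}$$
belongs to $\mathcal I$. By Lemma 1, it remains to bound the cost of $h$.

**Step 3: an idempotent.** Fix $s\in\mathbb C_+$ and let $f_s(t)=\sqrt{2\operatorname{Re}s}\,e^{-\bar st}$. This unit vector satisfies $\langle Hf_s,f_s\rangle=H(s)$ for $H\in H_\infty$. The functional
$$(X_n)_n\mapsto\lim_{n\to\mathcal U}\langle\Phi(X_n)f_s,f_s\rangle$$
is a state on the $C^*$-algebra of bounded operator sequences. By the Gelfand–Naimark–Segal construction, it equals $\langle\pi(\cdot)\xi,\xi\rangle$ for a unital $*$-representation $\pi$ with a cyclic unit vector $\xi$. The state vanishes on the ideal of finitely supported sequences, so $\pi$ does too.

We can therefore define $\mathsf S_k=\pi((S_{k,n})_n)$ for all $k\in(0,1]$, ignoring the finitely many undefined entries. Let $F$ be the weak operator limit of $\mathsf S_{1/i}$ along $\mathcal U$. By (8), $\mathsf S_l(I-\mathsf S_k)\to0$ in norm as $k\to0$, so $\mathsf S_l(I-F)=0$. Taking the same weak limit in $l$ gives $F(I-F)=0$. Identifying an operator with a constant sequence, we have
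$$F^2=F,\qquad\|F\pi(w)\|\le\gamma,\qquad\langle F\xi,\xi\rangle=1-h(s).$$

**Step 4: the boundary limit.** Fix $\omega\in\mathbb R$. Put $w_0=w(j\omega)$, $H=w^{-1}-w_0^{-1}$, $\eta=\|Hf_s\|$ and $Y=\pi(w^{-1})$. Then $\|Y\|\le1$. Since $\Phi(H^*H)=H^*H$, we have $\|(Y-w_0^{-1})\xi\|=\eta$. The operator $H$ is the restriction of a normal operator to an invariant subspace, so $HH^*\le H^*H$. Hence also $\|(Y-w_0^{-1})^*\xi\|\le\eta$.

Take $\Pi$ and $D$ as in Lemma 3, with $c=|w_0|$. The last two estimates show that $Y$ is within $2\eta$ of $w_0^{-1}\Pi+(I-\Pi)Y(I-\Pi)$. Thus $\|YD\|\le1+2\eta|w_0|$. Since $FD=F\pi(w)YD$ and $\gamma\ge1$, Lemma 3 gives
$$|w_0|\,|1-h(s)|+|h(s)|\le\gamma(1+2\eta|w_0|).$$

By Parseval's identity, $\eta^2$ is the Poisson integral of $|H|^2$ at $s$, which tends to zero as $s\to j\omega$. Taking nontangential limits, we obtain $|w(1-h)|+|h|\le\gamma$ almost everywhere on the axis. Lemma 1 completes the proof. ∎

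*Proof of Theorem 1.b.* Suppose that $K$ stabilizes at $k$ and $\Gamma(S_kw)\le\gamma$. Each pair $(e,y)$ of $L_2$ signals with $y=Le$ solves (1) for $r=e+ky$ and $d=0$. Hence the inequality in (7) holds at this $k$. If such controllers existed for every $R$, Proposition 3 would give $\gamma\ge\mu_w$. ∎

### D. The Generalized Circle Criterion for Wedges

We can now answer the question from the introduction.

**Theorem 2.** *Let $G\ne0$ be a strictly proper real rational SISO plant, and define $\theta^\star\in(0,\pi/2]$ by*
$$\sin\theta^\star=\frac1\mu=\frac1{\cosh\Lambda(1/\nu)} .$$

*a. If $0<\theta<\theta^\star$, then for every $R\geq 1$ a single finite-dimensional linear periodic controller passes the criterion for both $\mathcal W(\theta,R)$ and $-\mathcal W(\theta,R)$.*

*b. If $\theta^\star<\theta<\pi/2$, then for all sufficiently large $R$ no controller passes the criterion for $\mathcal W(\theta,R)$.*

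*Proof.* a. Choose $\mu<\gamma<1/\sin\theta$ and apply Theorem 1.a with $w=1$. By (2), every finite $z\in-\mathrm{SRG}(L)^{-1}$ satisfies
$$|z|\le\gamma|z-k| \tag{9}$$
for $1/R\le|k|\le R$. Given $z'\in\pm\mathcal W(\theta,R)$, take $k=\operatorname{Re}z'$, so that $|z'-k|\le|z'|\sin\theta$. The triangle inequality gives
$$|z-z'|\ge\frac{1-\gamma\sin\theta}{1+\gamma}\,|z'| .$$
Since $|z'|\ge1/R$, the sets are separated.

b. Let $\gamma=1/\sin\theta<\mu$, and suppose that controllers pass for arbitrarily large $R$. Given $n$, take one with $R\cos\theta\ge2n$ and $R(1-\sin\theta)\ge1$. Let $k\in[1/n,1]$, and let $z$ be a finite point of $-\mathrm{SRG}(L)^{-1}$. As $z\notin\mathcal W(\theta,R)$, one of three cases holds.

- If $|\arg z|>\theta$, then $|z-k|\ge|z|\sin\theta$.
- If $|z|<1/(R\cos\theta)$, then $k\ge2|z|$, so $|z-k|\ge|z|$.
- If $|z|>R$, then $|z-k|\ge|z|-1\ge|z|\sin\theta$.

So (9) holds. By (2), this is (7) with $w=1$, the case $\Delta y=0$ being trivial. Proposition 3 gives $\gamma\ge\mu$, a contradiction. ∎

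**Remark 1.** The lower bounds use only positive gains, while the controller handles both signs. Knowing the sign therefore has no value in the limit. By Proposition 2, not knowing the gain raises the optimal unweighted peak sensitivity by less than a factor of two.

**Remark 2.** The bounds concern the loop opened at the plant output, where $k$ and $\phi$ act. The controller (6) uses fast carriers and high gain, and relies on the relative degree of $G$. We claim no bound independent of $R$ on the control effort or on the sensitivity at the plant input.

## V. Example: Plant with Unstable Pole and Zero

Consider
$$G(s)=\frac{z_0-s}{(s-1)(s+10)},\qquad z_0=3+2\sqrt2 .$$
The standard formula for one unstable pole and zero [17] gives $\nu=(z_0+1)/(z_0-1)=\sqrt2$. Since $\Lambda(1/\sqrt2)=\pi/2$, we obtain
$$\mu=\cosh(\pi/2)\approx2.509,\qquad\theta^\star\approx23.5^\circ .$$

Let $\phi$ be the piecewise linear function from the example in [5], with slopes $1$ and $2$. Suppose that the sensor is $c\phi$, where $c$ is an unknown constant with $1/R\le|c|\le R$. Its SRG lies in $cD_{[1,2]}$, which subtends the half-angle $\arcsin(1/3)\approx19.5^\circ<\theta^\star$. By Theorem 2.a and Proposition 1, for every $R$ one periodic controller makes all these Lur'e systems well-posed, with finite incremental gain from $r$ to $y$.

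In contrast, no LTI controller stabilizes $G$ over an interval of gains whose endpoint ratio exceeds $(3+2\sqrt2)^2\approx34$.

For slopes in $[1,3]$, the half-angle is $30^\circ>\theta^\star$. By Theorem 2.b, no controller then passes the criterion over a sufficiently long range of scales, even if $c$ is known to be positive. The threshold for the slope ratio is $(\mu+1)/(\mu-1)\approx2.325$.

## VI. Conclusion and Outlook

For strictly proper rational SISO plants, we have determined the critical angle of the arbitrarily long wedges that a controller can make the generalized circle criterion accept. The angle comes from an identity between the limiting cost of an unknown gain and an LTI robust performance problem. The exact optimum for a finite range, its rate of convergence and the boundary case $\theta=\theta^\star$ remain open. So does the non-incremental problem, where our linearization does not apply and nonlinear controllers might do better.
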